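# Tight Approximations for Set Cover using Edge Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge prediction model of Aamand, Chen, Gollapudi, Silwal, and Wu (ICML 2025), every element reports one bit for each set containing it. The bit says whether that set is in a fixed optimal cover, and is correct with probability $1/2+\varepsilon$. We ask on which set systems these bits help. Let the *overlap* $r$ be the least positive integer such that any $r$ elements lie together in at most $2^r$ sets. We approximate Weighted Set Cover within $\ln(r/\varepsilon^2)$ plus lower-order terms. For fixed $\varepsilon$, this is a constant for covering points with lines and for Dominating Set in biclique-free graphs. For general instances with $n$ sets it is $(1+o(1))(\ln\ln n+2\ln(1/\varepsilon))$, which we prove optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the $O(\log(1/\varepsilon))$ guarantee stated by Aamand et al. does not hold in general. Our algorithm uses the predictions to spread out a fractional cover, and then rounds it with a Rödl nibble that allows arbitrary weights and set sizes.

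## 1 Introduction

Learning-augmented algorithms receive imperfect hints about a solution along with their input. For NP-hard problems, even very weak hints can improve the achievable approximation ratio. Cohen-Addad et al. (2024) showed this for MaxCut with one noisy bit per vertex. Aamand et al. (2025) moved the bits to the constraints, so that a variable in many constraints receives many votes. Their model for Set Cover is the following.

**Definition 1.1 (Prediction Model).** Fix an optimal cover $\mathcal O$. For each set $S$ and each $u\in S$, we receive a bit $b_S(u)$ that equals $\mathbf 1[S\in\mathcal O]$ with probability $1/2+\varepsilon$. The bits are independent.

A majority vote misclassifies $S$ with probability at most $\exp(-2\varepsilon^2|S|)$. Aamand et al. use this to argue that only sets of size $\tilde O(1/\varepsilon^2)$ are difficult, and state an $O(\log(1/\varepsilon))$-approximation (their Theorem B.2). However, an edge has two endpoints, whereas an element can lie in so many sets that the false positives outnumber the optimal sets. This raises two questions.

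> *On which set systems can edge predictions be used even though most positive votes are wrong?*

> *What is the best ratio that edge predictions allow on general set systems?*

| Instances | Our upper bound | Our lower bound | Reference |
|---|---|---|---|
| $n$ sets, $\kappa=(\ln n)/\varepsilon^2$ | $\ln\kappa+O(\ln\ln\kappa)$ | $\ln\kappa-O(\ln\ln\kappa)$ | Theorems 4.1, 6.1 |
| Overlap $r$, $a=r/\varepsilon^2$ | $\ln a+O(\ln\ln a)$ | $\ln r-O(\ln\ln r)$ | Theorems 4.1, 6.1 |
| Covering points with lines | $O(\log(1/\varepsilon))$ | none | Theorem 4.1 |
| Dominating Set, fixed $\varepsilon$ | $(1+o(1))\ln\ln n$ | $(1-o(1))\ln\ln n$ | Theorem 7.1 |

*Table 1: Approximation ratios with edge predictions. Upper bounds allow weights. Lower bounds hold without weights and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

**Our Contributions.** We take the two questions in turn.

**Direction 1:** Our algorithm is governed by the following parameter.

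**Definition 1.2 (Overlap).** The *overlap* of a set system is the least integer $r\ge1$ such that any $r$ distinct elements are contained together in at most $2^r$ sets.

We obtain ratio $\ln(r/\varepsilon^2)+2\ln\ln(r/\varepsilon^2)+O(1)$. If any two sets share at most $\lambda$ elements, then $r\le\lambda+1$. So the ratio $O(\log(1/\varepsilon))$ is achievable whenever intersections are bounded, however many sets contain each element.

The reason is that sets which are numerous enough to hide the optimum, and which overlap little, can themselves be assembled into a cheap cover. Figure 1 outlines how we use this.

> **A Framework for Covering with Edge Predictions.**
>
> 1. Build a fractional cover gradually, always following an optimal LP solution.
> 2. Read the vote of a large set only when its mass reaches the error bound of that vote. Then buy the set or stop using it.
> 3. Round what remains, using the fact that every large set now has exponentially small mass.

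*Figure 1: Outline of the algorithm. The last step does not use predictions.*

Three difficulties have to be handled.

- **False positives.** We cannot afford every set with a positive vote. Step 2 lets the fractional cover pay for the false positives that we read.
- **Mixed sizes.** One element may lie in sets of very different sizes and weights, so we cannot rely on regularity.
- **Dependent elements.** Two elements may lie in almost the same sets. The rounding has to separate such pairs.

**Direction 2:** Every instance with $n\ge2$ sets has $r\le\lceil\log_2n\rceil$. We show that the resulting ratio is optimal up to the second-order term, jointly in $n$ and $\varepsilon$. Thus edge predictions reduce the logarithmic ratio of Set Cover to a doubly logarithmic one, and no further. We also locate the gap in the earlier proof and give an instance on which the earlier algorithm has ratio $\Omega_\varepsilon(\log n)$.

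Two points remain open. For constant overlap, our lower bound matches the dependence on $r$ but not the dependence on $\varepsilon$. Also, our hard instances have many optimal covers, so they do not settle the case of a unique optimum.

**Organization.** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 gives the algorithm, and Section 5 proves the rounding theorem behind it. Section 6 proves the lower bounds. Section 7 treats Dominating Set. Appendix A proves the classical hardness result that we need.

## 2 Preliminaries

- **Weighted Set Cover.** We are given $n\ge2$ sets, not necessarily distinct, with positive weights $w(S)$, whose union is a universe of $m$ elements. We seek a cover of minimum weight $\mathrm{OPT}$. The *frequency* $f$ is the largest number of sets containing one element.
- **Fractional covers.** Given *masses* $x_S\in[0,1]$, the *load* of an element $u$ is $\sum_{S\ni u}x_S$, and $\mathrm{cost}(x)=\sum_Sw(S)x_S$. We call $x$ a fractional cover if all loads are at least $1$.
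- **Dominating Set.** This is Set Cover on the closed neighborhoods of an $n$-vertex graph. Each edge gives one independent bit about each endpoint, correct with probability $1/2+\varepsilon$.

Throughout, $0<\varepsilon<1/2$ is known. An algorithm has *ratio* $\alpha$ if it always returns a cover and, for every choice of $\mathcal O$, the expected weight is at most $\alpha\,\mathrm{OPT}$. We suppress the routine rounding of real numbers to polynomially many bits.

The *vote* $m_S$ is $1$ if more than half of the bits of $S$ are $1$, and is $0$ otherwise. Votes are independent. By Hoeffding's inequality, $m_S\neq\mathbf 1[S\in\mathcal O]$ with probability at most
$$p_S=\exp(-2\varepsilon^2|S|).$$

**Parameters.** Put $a=r/\varepsilon^2$. Let $L\ge10$ be the least integer with $e^L\ge1000aL^2$, and let $b=\lceil40aL\rceil$. Then $L=\ln a+2\ln\ln a+O(1)$, $b\ge r$, and $b\ge160L$. A set is *heavy* if it has more than $b$ elements, and *light* otherwise.

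The function $\ln\sigma-\sigma/(40a)$ decreases for $\sigma\ge40a$ and is negative at $40aL$. Hence, for every integer $\sigma>b$,
$$e^{-\sigma/a}\le\sigma^{-40}\tag{1}$$
and
$$\Gamma(\sigma):=\sum_{\tau\ge\sigma}\tau e^{-\tau/a}\le e^{-\sigma/(2a)}\sum_{\tau\ge\sigma}\tau^{-19}\le\sigma^{-10}e^{-\sigma/(2a)}.\tag{2}$$

## 3 Related Work

**Set Cover.** The greedy algorithm has ratio $1+\ln k$ on sets of size at most $k$ (Chvátal, 1979). Lund & Yannakakis (1994), Feige (1998), Moshkovitz (2015), and Dinur & Steurer (2014) established the threshold $\ln m$. Trevisan (2001) proved hardness $\ln k-O(\ln\ln k)$ for constant $k$, and Appendix A adapts these reductions to growing $k$.

Small overlap does not suffice without predictions. Even when any two sets share at most one element, no constant ratio is possible unless NP has randomized quasi-polynomial algorithms (Kumar et al., 2000).

**Approximation with Predictions.** The closest work is Aamand et al. (2025), from which we take the model, the majority vote, and the distinction between heavy and light sets. Our correction concerns only their Set Cover theorem. Antoniadis et al. (2024) give guarantees in terms of the total weight of mispredicted items, which here can far exceed $\mathrm{OPT}$. Belova et al. (2026) use noisy predictions to speed up exact algorithms.

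Ghoshal et al. (2025) prove hardness for constraint satisfaction with advice by simulating the advice in exponential time. They assume the Exponential Time Hypothesis and linear-size PCPs. We also simulate the advice, in polynomial time, using a standard second-moment calculation.

**The Nibble.** The method is due to Rödl (1985), with extensions by Frankl & Rödl (1985) and Pippenger & Spencer (1989). Kahn (1996) showed that fractional covers with bounded set sizes and small fractional pair codegrees can be rounded almost without loss.

Alon et al. (2003) treat $k$-uniform, $D$-regular systems of small codegree with growing $k$. Among other results, they show that a loss of $\Omega(\log(k/\log D))$ can be unavoidable. Our Theorem 5.2 has this order of loss in their setting, while allowing weights, mixed sizes, and large pair codegrees. The idea of reweighting a surviving set by its inverse survival probability comes from the covering theorem of Ford et al. (2018).

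## 4 Weighted Set Cover

This section proves our main result, using the rounding theorem of Section 5.

**Theorem 4.1 (Learned Set Cover).** With edge predictions, Weighted Set Cover has a randomized polynomial-time algorithm whose ratio on instances of overlap $r$ is at most
$$L+7=\ln\frac r{\varepsilon^2}+2\ln\ln\frac r{\varepsilon^2}+O(1).$$

*Remark.* Distinct lines in the plane have $r\le2$, and distinct circles have $r\le3$. Frequency $f\ge2$ gives $r\le\lceil\log_2f\rceil$.

The algorithm need not know $r$. For any guess, the procedures below run in polynomial time and return a cover. We try every guess up to $\lceil\log_2n\rceil$ and keep the cheapest output.

> **Algorithm 1: LearnedCover**
>
> 1. For each element $u$, add a singleton $\{u\}$ that stands for a cheapest set containing $u$ and has the same weight.
> 2. Let $U$ be the universe, $x\gets0$, and $\theta\gets0$. Declare all sets *open*.
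> 3. While $\theta<1$:
>    - Compute a minimum-cost fractional cover $z$ of $U$ by open sets, breaking ties by a fixed rule.
>    - Increase $\theta$ at rate $1$ and $x$ at rate $z$, until $\theta=1$ or an open heavy set has $x_S=p_S$.
>    - Close every open heavy $S$ with $x_S=p_S$ and read its vote. If $m_S=1$, buy $S$ and set $U\gets U\setminus S$.
> 4. Restrict all sets, open or closed, to $U$. Cover $U$ by applying Theorem 5.2 to $x$.

**Algorithm.** Light sets never close, so every LP is feasible. Each iteration except possibly the last closes a set, so there are at most $n+1$ iterations. A closed set keeps the mass it has received.

**Analysis.** Two lemmas control the loop. In both, $x$ denotes the final vector.

**Lemma 4.2 (Fractional Cost).** The vector $x$ fractionally covers the final $U$, and $\mathbb E[\mathrm{cost}(x)]\le(1+1/L)\,\mathrm{OPT}$.

**Lemma 4.3 (False Positives).** The sets outside $\mathcal O$ bought in Line 3 have expected total weight at most $\mathbb E[\mathrm{cost}(x)]$.

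We derive the theorem first and then prove the lemmas.

*Proof of Theorem 4.1.* If $S\cap U$ is heavy, then so is $S$, and $x_S\le p_S\le\exp(-2\varepsilon^2|S\cap U|)$. Any $r$ elements lie in at most $2^r$ heavy sets. So the input to Line 4 satisfies Definition 5.1, and Theorem 5.2 covers it at expected weight at most $(L+3)\,\mathrm{cost}(x)$.

The sets of $\mathcal O$ bought in Line 3 weigh at most $\mathrm{OPT}$. By the two lemmas, the expected total is at most
$$\mathrm{OPT}+(L+4)(1+1/L)\,\mathrm{OPT}\le(L+7)\,\mathrm{OPT}.\qquad\square$$

*Proof of Lemma 4.2.* The vector $x$ is a convex combination of the vectors $z$. Each of them covers the final $U$, because $U$ only shrinks.

At any time, $U$ is covered by the open sets of $\mathcal O$ together with the singletons of the elements of the closed sets $T\in\mathcal O$ with $m_T=0$. Thus every $z$, and hence $x$, costs at most
$$\mathrm{OPT}+\sum_{T\in\mathcal O\text{ heavy}}\mathbf 1[m_T=0]\,|T|\,w(T).$$
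For heavy $T$, inequality (1) gives $|T|p_T\le|T|e^{-|T|/a}\le1/L$. Taking expectations proves the lemma. $\square$

*Proof of Lemma 4.3.* Fix a heavy set $S\notin\mathcal O$. Its vote is not read before it closes. Whether it ever closes is therefore a function of the other votes, and is independent of $m_S$. A closed set has $x_S=p_S$, so
$$\Pr[S\text{ is bought in Line 3}]\le p_S\Pr[S\text{ closes}]\le\mathbb E[x_S].$$
Multiply by $w(S)$ and sum over $S$. $\square$

## 5 Rounding Spread Covers

No predictions appear in this section. The numbers $r$ and $\varepsilon$ are parameters, and $a,L,b$ are as in Section 2.

**Definition 5.1 (Spread Instance).** A weighted set system with masses $x_S\in[0,1]$ is *spread* if:

- **(P1)** every element has load at least $1$;
- **(P2)** every heavy set has $x_S\le\exp(-2\varepsilon^2|S|)$;
- **(P3)** any $r$ distinct elements lie together in at most $2^r$ heavy sets.

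**Theorem 5.2 (Rounding).** Given a spread instance, one can find in randomized polynomial time a cover of expected weight at most $(L+3)\,\mathrm{cost}(x)$.

> **Algorithm 2: One Round of the Nibble**
>
> 1. **Trim.** While some element has load above $2$, remove it from one set containing it. For the rest of the round, $S$ denotes the trimmed set.
> 2. **Find links.** For $\sigma>b$, let $x_\sigma(u,v)$ be the total mass of the sets of size exactly $\sigma$ that contain both $u$ and $v$. Call distinct $u,v$ *$\sigma$-linked* if $x_\sigma(u,v)>e^{-\sigma/a}$. For heavy $S$, let $S^\circ$ consist of those $u\in S$ that are $|S|$-linked to fewer than $r$ elements of $S$. For light $S$, let $S^\circ=S$.
> 3. **Split.** Partition each light set into singletons. For heavy $S$, partition $S^\circ$ into at most $2b$ parts, each of size at most $\lceil|S|/b\rceil$ and containing no $|S|$-linked pair. A part $A$ with *parent* $S$ gets $w(A)=w(S)$ and $x_A=x_S$.
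> 4. **Sample.** Buy each $S$ independently with probability $1-e^{-Lx_S}$. Let $R$ be the set of elements that lie in $S^\circ$ for no bought $S$.
> 5. **Reweight.** Keep the parts $A\subseteq R$, with new masses
> $$x'_A=\min\Big\{1,\frac{4e^{1-L}x_A}{q(A)}\Big\},\qquad q(A):=\Pr[A\subseteq R]=\exp\Big(-L\sum_{T:\,T^\circ\cap A\ne\varnothing}x_T\Big).$$
> 6. **Repair.** For each $u\in R$ whose $x'$-load is below $1$, buy a cheapest set $S\ni u$ and delete $u$. Return the remaining elements of $R$, the kept parts restricted to them, and $x'$.

**Algorithm.** Trimming leaves all loads in $[1,2]$ and preserves (P2) and (P3).

To carry out Line 3 for a heavy set, note that the link graph on $S^\circ$ has maximum degree below $r$. Color it greedily with $r$ colors. Cut each color class into pieces of size $\lceil|S|/b\rceil$ and at most one smaller piece. This gives at most $b+r\le2b$ parts.

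Every part $A$ of a heavy set $S$ satisfies
$$|A|\le\frac{2|S|}b,\qquad\text{and so}\qquad2L|A|\le\frac{|S|}{10a}.\tag{3}$$
Parts with different parents count as different sets. In later rounds, buying a part means buying its parent.

**Analysis.** The following lemmas describe one round on a spread instance.

**Lemma 5.3 (Lost Load).** Every element $u$ satisfies $\sum_{S:\,u\in S^\circ}x_S\ge1-1/L$.

**Lemma 5.4 (Progress).** The returned instance is spread, and $\mathbb E[\mathrm{cost}(x')]\le\mathrm{cost}(x)/L$.

**Lemma 5.5 (Repairs).** Each element $u$ is repaired in Line 6 with probability at most $\sum_{S\ni u}x_S/|S|$.

Lemma 5.3 is where overlap enters: only a few sets can contain many elements linked to $u$, and each has tiny mass. Lemma 5.5 is the main step. Its bound adapts to the sizes of the sets through $u$, which is what lets us handle all sizes at once.

*Proof of Theorem 5.2.* Line 4 spends at most $L\,\mathrm{cost}(x)$ in expectation. By Lemma 5.5, Line 6 spends at most
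$$\sum_u\Big(\min_{S\ni u}w(S)\Big)\sum_{S\ni u}\frac{x_S}{|S|}\le\mathrm{cost}(x).$$

A round replaces a set of size $s$ by disjoint sets of size at most $\lceil s/2\rceil$. So the total size of the sets never grows, and after $\lceil\log_2m\rceil$ rounds every set has at most one element. We then buy a cheapest set for each remaining element. By (P1), this costs at most the current fractional cost.

By Lemma 5.4, the expected total is at most
$$(L+1)\sum_{i\ge0}L^{-i}\,\mathrm{cost}(x)\le(L+3)\,\mathrm{cost}(x).\qquad\square$$

*Proof of Lemma 5.3.* Fix $u$ and $\sigma>b$. The load of $u$ is at most $2$, so $\sum_vx_\sigma(u,v)\le2\sigma$. Hence at most $2\sigma e^{\sigma/a}$ elements are $\sigma$-linked to $u$.

A set $S$ of size $\sigma$ with $u\in S\setminus S^\circ$ contains $r$ of these elements. By (P3), there are at most $2^r(2\sigma e^{\sigma/a})^r$ such sets. By (P2), each has mass at most $e^{-2\varepsilon^2\sigma}=e^{-2r\sigma/a}$. Their total mass is therefore at most
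$$(4\sigma e^{-\sigma/a})^r\le4\sigma e^{-\sigma/a},$$
where the inequality uses (1). Summing over $\sigma>b$ and using (2), the lost load is at most $4\Gamma(b+1)\le1/L$. $\square$

*Proof of Lemma 5.4.* Line 6 enforces (P1). Heavy parts have heavy parents, and the parts of one parent are disjoint, so (P3) is inherited.

For (P2), let $A$ be a part of a heavy set $S$. Loads are at most $2$, so $q(A)\ge e^{-2L|A|}$. Using $4e^{1-L}\le1$, inequality (3), and $1/a\le\varepsilon^2$, we get
$$x'_A\le x_Se^{2L|A|}\le e^{-\varepsilon^2|S|}\le e^{-2\varepsilon^2|A|}.$$
Deleting elements from $A$ preserves (P2).

Finally, a part $A$ is kept with probability $q(A)$, and each set has at most $2b$ parts. Since $b\le41aL$ and $e^L\ge1000aL^2$,
$$\mathbb E[\mathrm{cost}(x')]\le8be^{1-L}\,\mathrm{cost}(x)\le\mathrm{cost}(x)/L.\qquad\square$$

*Proof of Lemma 5.5.* Only elements of $R$ are repaired, so we condition throughout on $u\in R$. Below, $A$ and $A'$ range over the parts containing $u$, and $\sigma(A)$ is the size of the parent of $A$. Define
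$$Y_A=\mathbf 1[A\subseteq R]\,\frac{q(\{u\})}{q(A)},\qquad Z=\sum_Ax_AY_A.$$

Each $Y_A$ has mean $1$. Lemma 5.3 gives $\mathbb E[Z]\ge3/4$ and $q(\{u\})\le e^{1-L}$. By the second bound, the $x'$-load of $u$ is at least $\min\{1,4Z\}$. Chebyshev's inequality then shows that $u$ is repaired with probability at most $4\operatorname{Var}(Z)$.

*Covariances.* Let $K(A,A')$ be the total mass of the sets $T$ such that $T^\circ$ meets both $A$ and $A'$ but does not contain $u$. The formula for $q$ gives
$$\mathbb E[Y_AY_{A'}]=\frac{q(A\cup A')\,q(\{u\})}{q(A)\,q(A')}=e^{LK(A,A')}.$$

If either part is $\{u\}$, then $K(A,A')=0$. So only parts with heavy parents contribute to the variance. For these, $K(A,A')\le2|A|$. Using $e^y-1\le ye^y$, inequality (3), and symmetry,
$$\operatorname{Var}(Z)\le2L\sum_{A:\,\sigma(A)>b}x_A\,e^{\sigma(A)/(10a)}\sum_{A':\,\sigma(A')\ge\sigma(A)}x_{A'}K(A,A').\tag{4}$$

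*The inner sum.* Fix $A$, write $\sigma=\sigma(A)$, and fix $v\in A\setminus\{u\}$. Let $W_v$ be the sum of $x_Tx_{A'}$ over all triples $(T,A',v')$ with
$$v\in T^\circ,\qquad\sigma(A')\ge\sigma,\qquad v'\in(T^\circ\cap A')\setminus\{u\}.$$
The inner sum in (4) is at most $\sum_{v\in A\setminus\{u\}}W_v$. We show that $W_v\le4\Gamma(\sigma)$ by dividing the triples into two cases. Write $\sigma'=\sigma(A')$.

*Case One: $|T|\le\sigma'$, or $v'=v$, or $v'$ is $|T|$-linked to $v$.* Fix $T$ and $\sigma'$. There are at most $\sigma'$ choices of $v'$. This is clear if $|T|\le\sigma'$. Otherwise $T$ is heavy, and $v\in T^\circ$ leaves at most $r\le\sigma'$ choices.

For each $v'$, the parts with parent size $\sigma'$ that contain both $u$ and $v'$ have total mass at most $e^{-\sigma'/a}$. Indeed, if such a part exists, then $u$ and $v'$ are not $\sigma'$-linked. These triples therefore contribute at most
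$$\sum_{T\ni v}x_T\sum_{\sigma'\ge\sigma}\sigma'e^{-\sigma'/a}\le2\Gamma(\sigma).$$

*Case Two: $|T|=\tau>\sigma'$, and $v,v'$ are distinct and not $\tau$-linked.* Fix $A'$ and $\tau$. There are at most $|A'|\le\tau$ choices of $v'$. For each, the eligible sets $T$ have total mass at most $x_\tau(v,v')\le e^{-\tau/a}$. These triples contribute at most
$$\sum_{A'}x_{A'}\sum_{\tau\ge\sigma}\tau e^{-\tau/a}\le2\Gamma(\sigma).$$

*Conclusion.* The inner sum in (4) is at most $4\sigma\Gamma(\sigma)$. By (2) and $b\ge160L$,
$$4\operatorname{Var}(Z)\le32L\sum_{A:\,\sigma(A)>b}x_A\,\sigma(A)^{-9}\le\sum_{S\ni u}\frac{x_S}{|S|}.\qquad\square$$

## 6 Hardness of Set Cover

We now show that the dependence on the overlap is necessary.

**Theorem 6.1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $C$ and $r_0$ such that the following hold for unweighted Set Cover with edge predictions.

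1. Let $\varepsilon=\varepsilon(n)$ be computable in time $\mathrm{poly}(n)$, with $n^{-O(1)}\le\varepsilon\le1/2-\Omega(1)$. No randomized polynomial-time algorithm has ratio $\ln\kappa-C\ln\ln\kappa$ for all large $n$, where $\kappa=(\ln n)/\varepsilon^2$.
2. Fix $\varepsilon$ and $r\ge r_0$. No randomized polynomial-time algorithm has ratio $\ln r-C\ln\ln r$ on instances of overlap at most $r$.

**Analysis.** We start from a hard instance with small sets. We then copy each set until the predictions are statistically close to pure noise.

**Lemma 6.2 (Hard Instances with Small Sets).** There are absolute constants $C_0,k_0$ and a randomized reduction with the following properties. Its input is a 3-CNF formula of sufficiently large size $\nu$ and an integer $k$ with $k_0\le k\le\nu^{\ln\nu}$. In time $\mathrm{poly}(\nu,k)$, it outputs an integer $t\le\nu^{C_0}$ and a system of at most $\nu^{C_0}$ sets, each of size at most $k$.

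- If the formula is satisfiable, there is a cover of size at most $t$.
- Otherwise, with probability at least $0.9$, there is no cover of size at most $(\ln k-C_0\ln\ln k)\,t$.

**Lemma 6.3 (Hiding).** Suppose that all sets have size at most $k$, and fix an optimal cover with at most $t$ sets. Replace each set by at least $N$ copies. Let $\mathcal O$ contain an independent, uniformly chosen copy of each set in the fixed cover. Let $P$ be the law of the predictions, averaged over $\mathcal O$, and let $Q$ be the law of independent $\mathrm{Bernoulli}(1/2-\varepsilon)$ bits. Then, with $\chi=16\varepsilon^2/(1-4\varepsilon^2)$,
$$d_{\mathrm{TV}}(P,Q)\le\tfrac12\sqrt{\exp(te^{\chi k}/N)-1}.$$

Lemma 6.2 is proved in Appendix A.

*Proof of Theorem 6.1.* Given a formula of size $\nu$, put $n=\lceil\nu^{4C_0}\rceil$. For Part 1, take $k=\lfloor(\ln n)/(4\chi)\rfloor=\Theta(\kappa)$. For Part 2, take $k=r-1$, so that no set contains $r$ elements. In both cases, $k_0\le k\le\nu^{\ln\nu}$ and $e^{\chi k}\le n^{1/4}$ for large $\nu$.

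Apply Lemma 6.2, and reject the formula if the sets do not cover the universe. Copy each set at least $N=\lfloor n^{3/4}\rfloor$ times, so that there are exactly $n$ sets. Copying does not change the optimum value.

Suppose that an algorithm has the excluded ratio $\alpha$. For large enough $C$, we have $\alpha+1\le\ln k-C_0\ln\ln k$. Run the algorithm $n$ times with fresh bits drawn from $Q$. Accept if some run returns a cover of size at most $(\alpha+1)t$.

An unsatisfiable formula is accepted with probability at most $0.1$. For a satisfiable formula, every $\mathcal O$ in Lemma 6.3 is optimal. By Markov's inequality, a run with bits from $P$ succeeds with probability at least $1/(\alpha+1)=\Omega(1/\log n)$. Lemma 6.3 gives $d_{\mathrm{TV}}(P,Q)=O(n^{-1/8})$. So each of our runs succeeds with probability $\Omega(1/\log n)$, and we accept with probability $1-o(1)$. This puts 3-SAT in BPP. $\square$

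*Proof of Lemma 6.3.* Under $Q$, the likelihood ratio of one $\mathrm{Bernoulli}(1/2+\varepsilon)$ bit has mean $1$ and second moment $1+\chi$.

For one set of the fixed cover, the likelihood ratio of the bits of all its copies is an average of at least $N$ independent variables. Each has mean $1$ and second moment at most $e^{\chi k}$. The average therefore has second moment at most $1+e^{\chi k}/N$.

Different sets are independent, so $\mathbb E_Q[(dP/dQ)^2]\le\exp(te^{\chi k}/N)$. The Cauchy–Schwarz inequality gives the bound. $\square$

**Remark 6.4 (The Earlier Algorithm).** The algorithm of Aamand et al. scans the large sets by decreasing size. It buys each set that has a positive vote and covers a new element. The proof of their Lemma B.3 charges each false positive to an optimal set $T$, and bounds the probability of each charge. It then sums over $|T|$ possible charges, although up to $(f-1)|T|$ sets can make one.

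The algorithm itself fails, with no complexity assumption. Take disjoint sets $X,Y$ of large size $s$, and let $\mathcal O=\{X,Y\}$. For each $y\in Y$, add $\lceil(1/2-\varepsilon)^{-(s+1)}\rceil$ copies of $X\cup\{y\}$. These copies are scanned first. For each $y$, some copy receives only ones with probability at least $1-1/e$. The algorithm thus buys at least $(1-1/e)s=\Omega_\varepsilon(\log n)$ sets in expectation, while $\mathrm{OPT}=2$.

## 7 Dominating Set

Both bounds carry over to simple graphs with two bits per edge.

**Theorem 7.1.** Fix $\varepsilon$. With edge predictions, Weighted Dominating Set has a polynomial-time algorithm with ratio $\ln\ln n+O(\ln\ln\ln n)$. On graphs with no $K_{j,j}$ subgraph, its ratio is $\ln(j/\varepsilon^2)+O(\ln\ln(j/\varepsilon^2))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $C$ such that ratio $\ln\ln n-C\ln\ln\ln n$ is impossible in randomized polynomial time, even without weights.

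*Proof.* A heavy closed neighborhood $S$ has $|S|-1\ge|S|/2$ bits. Algorithm 1 uses only independent votes with the error bounds $p_S$, so Theorem 4.1 applies with $\varepsilon/2$ in place of $\varepsilon$.

If $j$ vertices lie together in more than $2^j$ closed neighborhoods, then at least $2^j+1-j\ge j$ other vertices are adjacent to all of them. Hence $K_{j,j}$-free graphs have overlap at most $j$.

For the lower bound, take the incidence graph of the instance from Part 1 of Theorem 6.1, with $k$ reduced by one. Add a hub adjacent to all set vertices and to one new leaf. The graph has $\Theta(n)$ vertices.

Any dominating set contains the hub or the leaf. We may replace the leaf by the hub, and each element vertex by a set containing it. So every dominating set yields a cover with at least one member fewer, and the hub together with $\mathcal O$ is an optimal dominating set.

The bits about the hub, the leaf, and the element vertices have a known law. Each set vertex has at most $k$ bits, so Lemma 6.3 applies to the rest. The proof of Theorem 6.1 now goes through with $t+1$ in place of $t$. The construction in Appendix A has $t\ge\ln k$, so this changes the ratio by only $O(1)$. $\square$

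## A Proof of Lemma 6.2

This is the partition-system reduction of Feige (1998), with the parameters of Trevisan (2001) and random sampling to bound degrees. We include it because we need $k$ to grow with the input.

A *projection game* is a bipartite multigraph with an alphabet $\Sigma$ and a map $\pi_\gamma:\Sigma\to\Sigma$ on each edge $\gamma$. A labeling satisfies $\gamma$ if $\pi_\gamma$ sends the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that one labeling satisfies.

**Fact A.1 (Moshkovitz & Raz, 2010; Dinur & Steurer, 2014).** For $(\ln\nu)^{-15}\le\delta\le1/2$, a 3-CNF formula of size $\nu$ can be converted in time $\nu^{O(1)}$ into an explicit projection game with $\ln|\Sigma|\le\delta^{-O(1)}$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise. The implied constants are absolute.

Moshkovitz and Raz give this for $\delta\ge\rho:=(\ln\nu)^{-c}$, for some constant $c>0$. For smaller $\delta$, repeat their game of soundness $\rho$ in parallel a constant number $j$ of times. The soundness becomes at most $(4\rho)^{j/4}$ (Dinur & Steurer, Corollary 1.3), and $\ln|\Sigma|=O(\ln\nu)\le\delta^{-O(1)}$.

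**Parameters.** Put $h=\lceil\ln k\rceil$ and apply the fact with $\delta=1/(2h^7)$. Let $t$ be the number of edges. By repeating every edge $h$ times, we may assume $t\ge h$. Set
$$D=\lceil16h(h\ln|\Sigma|+6)\rceil,\qquad d=400h^3(D+1),\qquad M=\lfloor k/d\rfloor,$$
$$B=h^2\ln(h|\Sigma|+1)+5,\qquad\ell=\lfloor(h-1)\ln(M/B)\rfloor,\qquad g=(1-1/h)\,\ell/h.$$
Both $d$ and $B$ are $h^{O(1)}$. For large $k$, we thus have $1\le\ell\le h^2$, $g\le h$, and
$$g\ge\ln(M/B)-3=\ln k-O(\ln\ln k).$$

**Partitions.** For each $\beta\in\Sigma$, partition $[M]$ into blocks $F(\beta,1),\dots,F(\beta,h)$, placing each point independently and uniformly.

A fixed collection of at most $\ell$ blocks from distinct partitions misses each point with probability at least $(1-1/h)^\ell\ge e^{-\ell/(h-1)}\ge B/M$. It therefore covers $[M]$ with probability at most $e^{-B}$. There are at most $(h|\Sigma|+1)^\ell\le e^{B-5}$ such collections. Except with probability $e^{-5}$, none of them covers $[M]$.

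**Tests.** Give each left vertex as many *clones* as its degree, for $t$ clones in total. A *test* has $h$ slots and is drawn as follows. Choose a right vertex with probability proportional to its degree. Independently for each slot $i$, choose a uniform edge $\gamma_i$ at that vertex and a uniform clone $v_i$ of its left endpoint. Each $v_i$ is uniform over all clones.

Draw $Dt$ independent tests. Discard every test containing a clone that fills more than $d$ slots overall. The clone in a given slot fills at most $h(D+1)$ slots in expectation. By Markov's inequality and a union bound over the slots, a given test is discarded with probability at most $1/(400h)$. So with probability at least $0.99$, fewer than $Dt/(4h)$ tests are discarded.

**The instance.** Each remaining test receives its own copy of $[M]$. There is one set $(v,\alpha)$ for each clone $v$ and each $\alpha\in\Sigma$. Whenever $v$ fills slot $i$ of a remaining test, this set contains the block $F(\pi_{\gamma_i}(\alpha),i)$ of that test's copy. There are $t|\Sigma|=\nu^{O(1)}$ sets, each of size at most $dM\le k$.

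**Completeness.** Take a satisfying labeling, and for each clone choose the label of its vertex. In each test, these $t$ sets supply all $h$ blocks of one partition, so they form a cover.

**Soundness.** Suppose that the value is at most $\delta$. Fix a collection of at most $gt$ pairs $(v,\alpha)$, and let $\Lambda(v)$ be the list of labels it gives to $v$. In a random test, $\sum_i|\Lambda(v_i)|$ has mean at most $gh=(1-1/h)\ell$. So this sum is at most $\ell$ with probability at least $1/h$.

Say that slots $i\ne j$ *agree* if both lists have size at most $\ell$ and $\pi_{\gamma_i}(\Lambda(v_i))$ meets $\pi_{\gamma_j}(\Lambda(v_j))$. Consider the following random labeling, in which an empty list yields an arbitrary label.

- A left vertex picks a random clone and a random label from its list.
- A right vertex picks a random incident edge, independently draws a label for the left endpoint in the same way, and projects it.

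This labeling satisfies a random edge with probability at least $\Pr[i,j\text{ agree}]/\ell^2$. Hence some two slots agree with probability at most $h^2\ell^2\delta\le1/(2h)$.

Call a test *violated* if its lists have total size at most $\ell$ and no two slots agree. Each test is violated with probability at least $1/(2h)$. In a violated test, the collection supplies at most $\ell$ different blocks, all from distinct partitions. So that copy of $[M]$ is not covered.

By the Chernoff bound, fewer than $Dt/(4h)$ tests are violated with probability at most $e^{-Dt/(16h)}\le|\Sigma|^{-ht}e^{-6t}$. The number of collections is
$$\sum_{i\le gt}\binom{t|\Sigma|}{i}\le|\Sigma|^{gt}\Big(1+\frac1{|\Sigma|}\Big)^{t|\Sigma|}\le|\Sigma|^{ht}e^t.$$

Thus, with probability at least $0.99-2e^{-5}>0.9$, the partitions have the stated property and every such collection violates a test that was not discarded. In that event, there is no cover of size at most $gt$. $\square$
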